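# Universal tail bounds and an analytic central phase in the distribution of the Andreev conductance of chaotic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conductance of a lossless network of circular-ensemble chaotic cavities with non-random barriers and superconducting contacts. Time-reversal symmetry may be present or broken, and there is assumed to be no bound state at the working energy. At every finite size we prove a Gaussian bound on the distribution, with constants depending only on the number of cavities. We also prove a power-law bound at each end of the range, with an exponent quadratic in the distance of the mean from that end, once this distance exceeds a constant of the same kind. For a fixed geometry with all channel numbers proportional to $N$, the conductance is either non-random or asymptotically Gaussian. In the second case it obeys, in a neighbourhood of its mean, a large deviation principle at speed $N^2$ with an analytic rate function. The rate function outside this neighbourhood is not determined.

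*Introduction* – The conductance of a phase-coherent metal varies between samples by about one conductance quantum, however many channels it has [1]. In a chaotic cavity this is explained by the repulsion of the transmission eigenvalues [2]. They form a Coulomb gas, from which the entire distribution can be computed [3].

Damle, Majumdar, Tripathi and Vivo [4] did this for a time-reversal (TR) symmetric cavity joined to a superconductor by $N$ channels. They found the form $\exp[-N^2\mathcal R(g)]$ for $g=G_{\rm NS}/N$, with a Gaussian phase around the mean, three phase transitions, and tails $g^{N^2/4}$ and $(2-g)^{N^2/2}$. They left open the case of broken TR. There the electron and the hole are scattered by a matrix and by its complex conjugate, and $G_{\rm NS}$ is no longer a function of the normal-state transmission eigenvalues. A phase difference between superconductors causes the same difficulty, and for a general network no joint eigenvalue density is available.

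How much of this picture holds without a Coulomb gas? Diagrammatic expansions give low moments for particular junctions at finite field and voltage [5]. The rigorous general tools meet an obstacle: multiple reflections produce a denominator that can be arbitrarily close to singular. Euclidean concentration [6] needs a Lipschitz bound, and the perturbative theory of unitary matrix integrals [7] treats polynomials. The laws of Erdős, Krüger and Nemish for rational functions [8] assume stably invertible denominators. Chatterjee's inequality for the rank distance [9] tolerates singularities, but gives a variance of order $N\ln N$.

Here we show that a Gaussian bound, power-law bounds on the tails, and a smooth central phase are general properties of such networks. Let $U_1,\dots,U_K$ be independent Haar unitary matrices of sizes $n_1,\dots,n_K$. Let $\mathcal U$ be block diagonal with $d$ blocks, each equal to some $U_a$, $U_a^\dagger$, $\bar U_a$ or $U_a^T$, and let $d_a$ of the blocks come from $U_a$. A *device of order* $d$ is the scattering matrix

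$$
S=\Sigma_{11}+\Sigma_{12}\,\mathcal U\,(1-\Sigma_{22}\mathcal U)^{-1}\Sigma_{21}, \tag{1}
$$

where $\Sigma$ is any non-random unitary matrix. We assume throughout that the inverse exists almost surely, that is, there is no bound state.

The junction with broken TR has $\mathcal U=U\oplus\bar U$ and $d=2$. A TR-symmetric cavity has scattering matrix $UU^T$, or its symplectic analogue, and needs four blocks for electrons and holes. Thus $K$ cavities give $d\le4K$. The matrix $\Sigma$ contains the wiring, the barriers and the Andreev amplitudes. It also contains the stubs used to model a finite field or voltage [10].

For non-random orthogonal projections $P,P'$, with $P'$ of rank $n$, put

$$
G=\operatorname{Tr}(PSP'S^\dagger)=\sum_{i=1}^nR_i .
$$

Here $R_i\in[0,1]$ are the eigenvalues of $P'S^\dagger PSP'$ on the range of $P'$. If $P'$ selects incoming electrons and $P$ outgoing holes, the subgap Andreev conductance is $G_{\rm NS}=2G$.

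**Theorem 1.** *For every device of order $d$ and every $x\ge0$,*

$$
\mathbb P\big(|G-\langle G\rangle|>23d^2+x\big)\le3e^{-x^2/(18d^2)}, \tag{2}
$$

*and $\operatorname{var}(G)\le C\sum_ad_a^4$ with an absolute constant $C$. If $\langle G\rangle\ge40d^2$ and $0<\epsilon\le1/8$, then*

$$
\mathbb P\big(G\le\epsilon\langle G\rangle\big)\le\epsilon^{\langle G\rangle^2/(64d^2)} . \tag{3}
$$

*The last statement also holds with $n-G$ in place of $G$.*

No constant depends on $\Sigma$ or on the matrix sizes. The constants are not optimal, but a width of order one and exponents of order $\langle G\rangle^2$ are exactly what is found in [4]. The bound $\operatorname{var}(G)=O(K)$ is attained by cavities in parallel.

A *fixed geometry* is a sequence of devices with the same pattern of blocks and with

$$
n_a=m_aN,\qquad \Sigma=\Sigma_0\otimes1_N,\qquad P=P_0\otimes1_N,\qquad P'=P_0'\otimes1_N .
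$$

In particular, any stub has a size proportional to $N$.

**Theorem 2.** *For every fixed geometry there is $s_0>0$ such that*

$$
\Lambda(s)=\lim_{N\to\infty}N^{-2}\ln\langle e^{sNG}\rangle \tag{4}
$$

*exists and is real analytic for $|s|<s_0$. The cumulants satisfy $N^{j-2}\kappa_j(G)\to\Lambda^{(j)}(0)$ for all $j\ge1$.*

*Unless $G$ is non-random for all large $N$, one has $\sigma^2=\Lambda''(0)>0$, and $G-\langle G\rangle$ converges in law to a centred Gaussian of variance $\sigma^2$. In that case, for every nondegenerate interval $I$ in a neighbourhood of $\bar g=\Lambda'(0)$,*

$$
\lim_{N\to\infty}N^{-2}\ln\mathbb P(G/N\in I)=-\inf_I\mathcal R, \tag{5}
$$

*where $\mathcal R$ is the Legendre transform of $\Lambda$ and is analytic in that neighbourhood.*

Thus no choice of the parameters of a fixed geometry places a phase transition of $\mathcal R$ at the typical conductance. The order $N^{2-j}$ of the cumulants is the one familiar from perturbation theory for disordered metals [11].

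*A low-rank coupling and the tail bounds* – If $\psi=(1-\Sigma_{22}\mathcal U)^{-1}\Sigma_{21}\chi$, then $\Sigma$ maps $(\chi,\mathcal U\psi)$ to $(S\chi,\psi)$. Hence $S$ is unitary. The adjoint of a device is the device built from $\Sigma^\dagger$ and $\mathcal U^\dagger$. A product of devices is the device obtained by connecting them in cascade, and the orders add. With $J=1-2P$ and $J'=1-2P'$, it follows that

$$
W=JSJ'S^\dagger,\qquad G=\text{const}+\tfrac14\operatorname{Tr}W, \tag{6}
$$

defines a device $W$ of order $q=2d$. From now on $\Sigma$ and $\mathcal U$ refer to $W$.

**Lemma 1.** *For a non-random vector $\psi$, the conditional law of $(U_a)$ given $\mathcal U\psi$ can be coupled to the Haar law so that the two versions of $\mathcal U$ differ by a matrix of rank at most $q^2$.*

*Proof.* Call a $k$-slice the set of unitaries extending a given isometry on a $k$-dimensional subspace $E$. It is a coset of $U(E^\perp)$ and carries a uniform law. Suppose $U$ is uniform on a $k$-slice. Conditioning on $U\phi$ or on $U^\dagger\phi$ leaves it uniform on a slice with $k$ increased by at most one, by right and left invariance respectively. Conditioning on $\bar U\phi$ or $U^T\phi$ is the same operation with $\bar\phi$. So if $U_a$ occupies $q_a$ blocks, then given $\mathcal U\psi$ the $U_a$ are independent and uniform on $k_a$-slices with $k_a\le q_a$.

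For unit vectors $x\ne y$, the unitary matrix

$$
1-\frac{(x-y)(x-y)^\dagger}{1-y^\dagger x}
$$

sends $x$ to $y$ and fixes the vectors orthogonal to both. Given a Haar matrix $U$ and a $k$-slice, a product $\Theta$ of at most $k$ such matrices, depending only on $U|_E$, brings $\Theta U$ into the slice. The law of $\Theta U$ is right invariant under $U(E^\perp)$, so it is uniform. Since $\operatorname{rank}(\Theta U-U)\le k$, the change in $\mathcal U$ has rank at most $\sum_aq_a^2\le q^2$. ∎

**Lemma 2.** *For $\frac12\le|z|<1$ put*

$$
F_z=\ln|\det(1-zW)|^2,\qquad \delta=2q^2\ln\frac{1+|z|}{1-|z|}.
$$

*Then, for either sign and all $x\ge0$,*

$$
\mathbb P\big(\pm(F_z-\langle F_z\rangle)>5\delta+x\big)\le e^{-x^2/(4\delta)}. \tag{7}
$$

*Proof.* Replace $\mathcal U$ by $r\mathcal U$ with $0<r<1$, so that $W$ becomes a contraction. By bounded convergence and Fatou's lemma it suffices to prove (7) for each such $r$.

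The resolvent identity gives $\operatorname{rank}(W-W')\le\operatorname{rank}(\mathcal U-\mathcal U')$. If the latter is at most $q^2$, then $(1-zW)^{-1}(1-zW')$ has at most $q^2$ eigenvalues different from 1. Their moduli and inverse moduli are at most $(1+|z|)/(1-|z|)$. Hence $F_z$ changes by at most $\delta$.

Define

$$
M_z=\begin{pmatrix}1-z\Sigma_{11}&-zr\Sigma_{12}\mathcal U\\-\Sigma_{21}&1-r\Sigma_{22}\mathcal U\end{pmatrix},
\qquad \det M_z=\det M_0\,\det(1-zW).
$$

Both determinants are bounded away from zero. Let $\mathbb P_z$ and $\mathbb P_0$ be the probability laws with densities proportional to $|\det M_z|^{-2}$ and $|\det M_0|^{-2}$. We use the Gaussian representation of negative moments (see, e.g., [12]),

$$
|\det M_z|^{-2}\propto\int e^{-|M_z(\chi,\psi)|^2}d\chi\,d\psi .
$$

The integrand depends on the cavities only through $\mathcal U\psi$. Thus $\mathbb P_z$ and $\mathbb P_0$ are mixtures of the conditional laws in Lemma 1. Each can therefore be coupled to $\mathbb P$ so that $F_z$ changes by at most $\delta$.

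On the other hand, $d\mathbb P_z/d\mathbb P_0=e^{-F}$, where $F$ is $F_z$ minus a constant. Consequently

$$
\mathbb P(F>x+\delta)\le\mathbb P_z(F>x)\le e^{-x}\,\mathbb P_0(F>x)\le e^{-x}\,\mathbb P(F>x-\delta).
$$

Taking $x=\delta,3\delta,\dots$ gives $\mathbb P(F>2k\delta)\le e^{-k^2\delta}$ for integers $k\ge0$. Hence $\mathbb P(F>2\delta+x)\le e^{-x^2/(4\delta)}$ for all $x\ge0$. Exchanging $\mathbb P_z$ and $\mathbb P_0$ gives the same bound for $-F$. Finally $|\langle F\rangle|\le2\delta+\sqrt{\pi\delta}\le3\delta$, which yields (7). ∎

*Proof of Theorem 1.* Take $z=e^{i\theta}/2$, so that $\delta<9d^2$. Expanding the logarithm and using (6),

$$
G-\langle G\rangle=-\frac12\int_0^{2\pi}\cos\theta\,\big(F_z-\langle F_z\rangle\big)\frac{d\theta}{2\pi}.
$$

By (7), the variable $\xi_\theta=(|F_z-\langle F_z\rangle|-5\delta)_+$ satisfies $\langle e^{\xi_\theta^2/(8\delta)}\rangle\le3$. By Jensen's inequality so does its average $\xi$ over $\theta$. Since $|G-\langle G\rangle|\le(5\delta+\xi)/2$, Markov's inequality gives (2).

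The same proof applies with $d_a$ in place of $d$ when all matrices except $U_a$ are held fixed. The Efron–Stein inequality then gives the variance bound.

For (3), choose $t\in[\frac12,1)$ with $4t/(1-t)^2=1/\epsilon$, and take $z=-t$. Then $\delta=4d^2\ell$, where $\ell=\ln(1+1/\epsilon)>2$. We have

$$
|\det(1+tW)|=|\det(J+t-2tSP'S^\dagger)|,\qquad (J+t)^{-1}=\frac1{1+t}-\frac{2P}{1-t^2}.
$$

Factoring out $J+t$ gives

$$
F_{-t}=\text{const}+2\Phi,\qquad \Phi=\sum_i\ln(1+R_i/\epsilon).
$$

By concavity, $\ell G\le\Phi\le G/\epsilon$. On the event $G\le\epsilon\langle G\rangle$ we therefore have $F_{-t}-\langle F_{-t}\rangle<-\ell\langle G\rangle$. The hypothesis gives $5\delta\le\ell\langle G\rangle/2$, so (7) with $x=\ell\langle G\rangle/2$ proves (3). Replacing $P$ by $1-P$ replaces $G$ by $n-G$. ∎

*Removing the singular denominator* – For the rest of the paper the geometry is fixed, and constants may depend on it but not on $N$. By *entries* we mean the $N\times N$ blocks of $U_a$ and $\bar U_a$, together with their adjoints. The following result trades the denominator in (1) for a harmless one.

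**Proposition 3.** *There are a square block matrix $L$, whose blocks are fixed affine functions of the entries, fixed matrices $\mathsf a,\mathsf b$ (tensored with $1_N$), and $c>0$ such that*

$$
W=\mathsf aL^{-1}\mathsf b \tag{8}
$$

*almost surely for large $N$, and the least singular value of $L$ exceeds $4c$ with probability tending to one.*

*Proof.* **(i) The limit.** We use the coupling of Collins and Male [13]. Let $H_a$ be a GUE matrix with the eigenvectors of $U_a$, the eigenvalues being matched in order. If $\mathsf F$ is the semicircle distribution function, then $\|U_a-e^{2\pi i\mathsf F(H_a)}\|\to0$ in probability.

The blocks of $H_a$ and $\bar H_a$ are linear combinations of independent real symmetric and imaginary antisymmetric Gaussian matrices. By Schultz's theorem [14] these converge strongly to a free semicircular family. This means that the normalized traces and the operator norms of polynomials converge, and the same then holds for matrices of polynomials.

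Conjugation changes only the sign of the antisymmetric parts. So $H_a,\bar H_a$ have the same limit as two independent GUE matrices. It follows that the entries converge strongly to a tuple $u$ in a $C^*$-algebra with a faithful trace. The law of $u$ is invariant under conjugation of the limits of $U_a$ and $\bar U_a$ by constant $m_a\times m_a$ unitaries.

**(ii) Passage to a free group.** Let $h,p,k_a$ range over the $m_a^2$ clock-and-shift matrices. These are unitary, form an orthogonal basis, and satisfy

$$
hph^{-1}=\omega(h,p)\,p,\qquad p\otimes\bar p=\sum_h\omega(h,p)\,\Pi_h ,
$$

with phases $\omega$ and rank-one projections $\Pi_h$ summing to 1. Put $m=\prod_am_a$, and let $\hat p$ denote $p$ acting on the $a$th factor of $\mathbb C^m=\bigotimes_a\mathbb C^{m_a}$.

Treat $U_a$ and $\bar U_a$ for the moment as unrelated unitary variables. If $Y=\sum_pp\otimes Y_p$ is either of them, set

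$$
V_{Y,h}=\sum_p\omega(h,p)\,\hat p\otimes Y_p,\qquad
\tilde Y=\sum_pp\otimes\bar{\hat p}\otimes\hat p\otimes Y_p .
$$

Thus $V_{Y,h}$ is $hYh^{-1}$ acting on $\mathbb C^m\otimes\mathbb C^N$. We may diagonalize either the first two or the middle two factors of $\tilde Y$. This gives a form of the teleportation identity of quantum information theory:

$$
\tilde Y=\sum_h\Pi_h\otimes V_{Y,h}\;\cong\bigoplus_{k_1,\dots,k_K}k_aYk_a^{-1}. \tag{9}
$$

The basis used in the last step is the same for all $Y$.

At $u$ the $V_{Y,h}$ are free Haar unitaries. Indeed, the limits of $hH_ah^{-1}$ and $h\bar H_ah^{-1}$ form an $M_m(\mathbb C)$-valued semicircular family. For two conjugates of the same matrix, the covariance map sends 1 to $m_a^{-1}\operatorname{Tr}(h^{-1}h')\,hh'^{-1}=\delta_{hh'}$. For other pairs it vanishes. The non-crossing Wick formula then gives the moments of a free semicircular family, and the $V_{Y,h}$ are obtained by applying $e^{\pm2\pi i\mathsf F}$. We may therefore identify them with the generators of a free group $\mathbb F$ in its left regular representation $\lambda$.

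Linnell's theorem [15] states that the von Neumann rank of a matrix over $\mathbb C[\mathbb F]$ equals its inner rank, the least $\rho$ such that it factors through $\mathbb C[\mathbb F]^\rho$. Its rank in a representation of dimension $N'$ is thus at most $N'$ times its von Neumann rank.

Let $M$ be a matrix of polynomials in the entries, and apply this bound to $M$ evaluated on the $\tilde Y$, with $N'=mN$. By (9) that matrix is a direct sum of $m^2$ evaluations of $M$. For generic unitaries they all have the maximal rank, and at $u$ they all have the same von Neumann rank. Hence, for all unitary arguments,

$$
\operatorname{rank}M\le N\operatorname{rank}_{\rm vN}M(u). \tag{10}
$$

This has two consequences. First, $1-\Sigma_{22}\mathcal U$ has full rank at $u$, so it is invertible among the affiliated, possibly unbounded, operators. Second, we have a transfer principle:

> **(T)** If a sum of products of entries and of inverses of polynomial matrices vanishes at $u$, it vanishes at all unitary matrices for which these inverses exist.

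To see this, write the expression as $\mathsf aM^{-1}\mathsf b$, with $M$ block triangular and invertible whenever the inverses exist. It vanishes exactly when $\left(\begin{smallmatrix}M&\mathsf b\\ \mathsf a&0\end{smallmatrix}\right)$ has the same rank as $M$. Now apply (10) to this bordered matrix.

**(iii) A stable formula.** This step adapts an argument of Duchamp and Reutenauer [16]. Let $\tilde W$ be the device $W$ evaluated on the $\tilde Y$ at $u$. By (9) its internal matrix $\tilde{\mathcal U}$ is a linear combination, with matrix coefficients, of the $\lambda(x)$. Here the letter $x$ runs over the generators and their inverses.

The algebra that proves unitarity of (1) shows that $\tilde W$ is unitary. Its matrix-valued Fourier coefficients $w(\alpha)$, $\alpha\in\mathbb F$, are therefore square summable. Extend $w$ by zero to non-reduced words.

We claim that the Hankel matrix $w(\alpha\alpha')$, indexed by pairs of words, has finite rank. Let $E_x$ project $\ell^2(\mathbb F)$ onto the reduced words ending in $x$. Up to relabelling and zero columns, the rows of the Hankel matrix indexed by these words form $E_x\tilde W(1-E_x)$. The commutator $[E_x,\tilde{\mathcal U}]$ has finite rank. Let $\tilde W_r$ be the contraction obtained from $r\tilde{\mathcal U}$, $r<1$. By the resolvent identity, the rank of $[E_x,\tilde W_r]$ is bounded uniformly in $r$. As $r\to1$ these contractions converge to $\tilde W$ in measure, hence weakly, so the bound persists. The only other nonzero block row is that of the empty word, and the claim follows.

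Let $\mathcal H$ be the finite-dimensional column space of the Hankel matrix, with the $\ell^2$ norm. The shifts $(\mu_x\phi)(\alpha)=\phi(\alpha x)$ preserve $\mathcal H$. Write $\mu_\alpha$ for their product along a word. It vanishes if $\alpha$ is not reduced, and

$$
w(\alpha)=\mathsf a\,\mu_\alpha\,\mathsf b,\qquad \mathsf a\phi=\phi(\emptyset),\qquad \mathsf by=w(\cdot)y .
$$

For $\phi\in\mathcal H$,

$$
\sum_{|\alpha|=j}\|\mu_\alpha\phi\|^2=\sum_{|\alpha|\ge j}|\phi(\alpha)|^2\longrightarrow0 .
$$

So the submultiplicative sequence $e_j=\sum_{|\alpha|=j}\|\mu_\alpha\|_{\rm HS}^2$ tends to zero, and hence decays exponentially.

Haagerup's inequality [17] bounds the operator norm of a combination of reduced words of length $j$ by $j+1$ times the $\ell^2$ norm of its coefficients. Applied to each matrix element, it gives

$$
\Big\|\Big(\sum_x\mu_x\otimes\lambda(x)\Big)^j\Big\|\le(j+1)\sqrt{e_j}.
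$$

Thus $L=1-\sum_x\mu_x\otimes\lambda(x)$ has a bounded inverse. Comparing Fourier coefficients gives $\tilde W=\mathsf aL^{-1}\mathsf b$.

Compress to the summand $k_1=\dots=k_K=1$ of (9), absorbing the compression in $\mathsf a$ and $\mathsf b$. This is (8) at $u$. Strong convergence gives the bound on the least singular value. For large $N$ the real analytic function $\det L$ is then nonzero almost everywhere, and (T) gives (8). ∎

*The central phase* – We prove Theorem 2 by solving a Hamilton–Jacobi equation with a majorant series, in the manner of Brydges and Kennedy [18]. The additional difficulty is that (8) is well behaved only at typical matrices.

**(i) A smooth substitute.** Let $\nu_j$ be the number of singular values $s_i$ of $L$ below $jc$. The function $[\sum_i(4c-s_i)_+^2]^{1/2}$ is $C$-Lipschitz in the Hilbert–Schmidt norm and has median zero for large $N$. By concentration on unitary groups [6], it exceeds $x$ with probability at most $Ce^{-c'Nx^2}$. Hence $\mathbb P(\nu_3\ge k)\le Ce^{-c_1Nk}$.

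A Haar matrix in $U(n_a)$ is a Haar matrix in $SU(n_a)$ times an independent phase $e^{i\theta_a}$, with $\theta_a$ uniform on $[0,2\pi/n_a)$. We work first on $\mathcal G=\prod_aSU(n_a)$, with Haar expectation $\mathbb E$. The phases change $L$ by $O(1/N)$ in norm, so on $\mathcal G$

$$
\mathbb P(\nu_2\ge k)\le Ce^{-c_1Nk},\qquad k\ge1. \tag{11}
$$

Fix $\eta_0>0$ such that

$$
\nu_1(ZU)\le\nu_2(U)\quad\text{for unitary } Z \text{ with } \|Z-1\|\le\eta_0 . \tag{12}
$$

Choose $\varphi\in C_c^\infty(\mathbb R)$ equal to $1/y$ near $[c^2,\sup\|L\|^2]$. With the constant of (6), set

$$
f=\text{const}+\tfrac14\operatorname{Re}\operatorname{Tr}\big[\mathsf a\,\varphi(L^\dagger L)L^\dagger\,\mathsf b\big].
$$

The matrix in brackets is bounded, and it differs from the unitary $W$ by a matrix of rank at most $\nu_1$. Therefore

$$
|G-f|\le C\nu_1 . \tag{13}
$$

For a tuple $\xi$ of traceless Hermitian matrices, define

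$$
X_\xi\phi(U)=\partial_t\phi(e^{it\xi}U)\big|_{t=0}=\operatorname{Tr}(\xi\nabla\phi).
$$

Let $\Delta$ be the corresponding Laplacian, $\Gamma(\phi,\psi)=\operatorname{Tr}(\nabla\phi\nabla\psi)$, and $Q_t=e^{t\Delta/N}$. Using operator norms, define pointwise on $\mathcal G$

$$
[\phi]_j=\sup_{\|\xi_i\|\le1}\|\nabla X_{\xi_1}\cdots X_{\xi_j}\phi\|,\qquad
\hat\phi(x)=\sum_{j\ge0}[\phi]_j\frac{x^j}{j!}.
$$

The series is formal, and $\ll$ denotes inequality of all coefficients.

Writing $\varphi$ as a Fourier integral and using Duhamel's formula shows that each $[f]_j$ is bounded uniformly in $U$ and $N$. Where $\nu_1=0$ we may differentiate $L^{-1}$ instead. Then $j+1$ derivatives produce at most $2^j(j+1)!$ products, one for each ordered partition of the derivatives. Estimating one direction in trace norm and the others in operator norm gives

$$
[f]_j\le C^{j+1}j!\qquad\text{on }\{\nu_1=0\}. \tag{14}
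$$

**(ii) The expansion.** The function $v_t=N^{-1}\ln Q_te^{sNf}$ solves

$$
\partial_tv=N^{-1}\Delta v+\Gamma(v,v),\qquad v_0=sf .
$$

The Ricci curvature of $SU(n_a)$ is $n_a/2\ge N/2$. Parallel transport acts by conjugation, so it preserves operator norms. The Weitzenböck formula expresses $\nabla Q_t\phi$ as the average of $\nabla\phi$, transported along Brownian paths and damped by the curvature [19]. The same holds for $\nabla v_t$ along paths with drift $2\nabla v$. Since $X_\xi$ commutes with $Q_t$, we obtain

$$
[Q_t\phi]_j\le e^{-t/2}Q_t[\phi]_j,\qquad \|\nabla v_t\|\le C|s|e^{-t/2}. \tag{15}
$$

The fields $X_\xi$ generate isometries, so they obey the Leibniz rule on $\Gamma$. Also $\Gamma(X_\eta\phi,\psi)=X_\zeta X_\eta\phi$, evaluated at $\zeta=\nabla\psi(U)$. Exchanging the two derivatives costs a commutator, and $\|[\zeta,\eta]\|_1\le2\|\zeta\|\,\|\eta\|_1$. Thus

$$
|\Gamma(X_\eta\phi,\psi)|\le\|\eta\|_1\,\big([\phi]_1+2[\phi]_0\big)[\psi]_0 ,
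$$

and the Leibniz rule gives

$$
\widehat{\Gamma(\phi,\psi)}\ll(\partial_x+4)(\hat\phi\,\hat\psi). \tag{16}
$$

The Taylor coefficients of $v_t$ in $s$ are

$$
f_{1,t}=Q_tf,\qquad f_{j,t}=\int_0^tQ_{t-t'}\sum_{k+l=j}\Gamma(f_{k,t'},f_{l,t'})\,dt' . \tag{17}
$$

Put $\chi_t=Q_t\mathbf 1_{\{\nu_1>0\}}$ and $\tau=2(1-e^{-t/2})$. We have $\chi_t^2\le\chi_t$ and $Q_{t-t'}\chi_{t'}=\chi_t$. Induction using (14)–(17) therefore gives

$$
\hat f_{j,t}\ll e^{-t/2}\big(\tau^{j-1}A_j+\chi_tB_j\big).
$$

Here the $B_j$ are formal series whose coefficients are independent of $N$ and $t$, and

$$
A_1=\frac{C}{1-Cx},\qquad (j-1)A_j=(\partial_x+4)\sum_{k+l=j}A_kA_l .
$$

The series $A=\sum_jy^{j-1}A_j(x)$ solves $\partial_yA=(\partial_x+4)A^2$ with analytic initial data. By the Cauchy–Kovalevskaya theorem it converges near the origin. Hence, with constants $b_j$ independent of $N$ and $t$,

$$
\|\nabla f_{j,t}\|\le e^{-t/2}\big(C_1^j+b_j\chi_t\big). \tag{18}
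$$

As $t\to\infty$, $f_{j,t}/N$ tends to $c_{j,N}=N^{j-2}\kappa_j(f)/j!$. Average (17) over $\mathcal G$ and use $|\Gamma(\phi,\psi)|\le CN\|\nabla\phi\|\,\|\nabla\psi\|$. With (11), (18) and $|f|\le CN$, this gives $\limsup_N|c_{j,N}|\le C_2^j$.

Each $c_{j,N}$ has a limit $c_j$. For $j\ge2$, (15)–(17) express $c_{j,N}$ as a $j$-linear form in $f$, bounded uniformly in $N$ by finitely many of the norms $\sup[f]_i$. For $j=1$ it is bounded by $\sup|f|/N$. Approximate $\varphi$ and finitely many of its derivatives by a polynomial, on an interval containing the spectrum of $L^\dagger L$ in its interior. This changes $c_{j,N}$ by an arbitrarily small amount, uniformly in $N$. For a polynomial, the Weingarten formula [20] makes $c_{j,N}$ a rational function of $N$ for large $N$. A bounded rational function converges.

**(iii) The remainder.** Fix an order $j_*$, let $|s|\le1/(2C_1)$, and put $\tilde v_t=\sum_{j\le j_*}s^jf_{j,t}$. Below, $b$ denotes constants that may depend on $j_*$, while $C_3$ and $C_4$ do not. By (18),

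$$
\|\nabla\tilde v_t\|\le e^{-t/2}\big(2C_1|s|+b\chi_t\big).
$$

Define the Lipschitz vector field

$$
\zeta_t=\nabla v_t+\min\Big(1,\frac{2C_1|s|e^{-t/2}}{\|\nabla\tilde v_t\|}\Big)\nabla\tilde v_t .
$$

It satisfies $\|\zeta_t\|\le C_3|s|e^{-t/2}$ and $\|\zeta_t-\nabla v_t-\nabla\tilde v_t\|\le b\chi_te^{-t/2}$.

The difference $D=v-\tilde v$ vanishes at $t=0$ and obeys

$$
\partial_tD=N^{-1}\Delta D+\Gamma(v+\tilde v,D)+\sum_{\substack{k,l\le j_*\\k+l>j_*}}s^{k+l}\,\Gamma(f_k,f_l).
$$

Consequently

$$
\big|(\partial_t-N^{-1}\Delta-X_{\zeta_t})D\big|\le Ne^{-t}\big[(C_4|s|)^{j_*+1}+b\chi_t\big]. \tag{19}
$$

Fix $T>0$. Let $\mathcal B_t$ be Brownian motion on $\mathcal G$ with generator $\Delta/N$, started from the Haar law. Solve

$$
\dot Z_t=i\,\zeta_{T-t}(Z_t\mathcal B_t)\,Z_t,\qquad Z_0=1 .
$$

Then $Z_t\mathcal B_t$ has generator $N^{-1}\Delta+X_{\zeta_{T-t}}$, and $\|Z_t-1\|\le2C_3|s|\le\eta_0$ for small $s$. By the Markov property and (12),

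$$
\mathbb E\,\chi_{T-t}(Z_t\mathcal B_t)=\mathbb P\big(\nu_1(Z_t\mathcal B_T)>0\big)\le\mathbb P(\nu_2>0).
$$

Itô's formula, (19) and (11) now give

$$
N^{-1}|\mathbb E D_T|\le(C_4|s|)^{j_*+1}+be^{-c_1N}.
$$

Let $T$, then $N$, then $j_*$ tend to infinity. For all sufficiently small $|s|$,

$$
N^{-2}\ln\mathbb E\,e^{sNf}\longrightarrow\sum_{j\ge1}c_js^j=:\Lambda(s). \tag{20}
$$

**(iv) Return to $G$.** Repeat the construction of $Z_t$ with $\zeta=2\nabla v$. The resulting process is a Doob transform. As $T\to\infty$, the law of $Z_T\mathcal B_T$ tends in total variation to the law with density proportional to $e^{sNf}$. For small $s$ we have $\|Z_T-1\|\le\eta_0/2$.

By (12), under this tilted law $\nu_1(e^{i\theta}U)$ is stochastically dominated by the Haar variable $\nu_2$, for large $N$. The phases change $f$ by $O(1)$. So (13) and the Cauchy–Schwarz inequality give

$$
\Big|\ln\frac{\langle e^{sNG}\rangle}{\mathbb E\,e^{sNf}}\Big|\le\ln\mathbb E\,e^{C|s|N(1+\nu_2)} .
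$$

By (11) the right side is $O(N)$ when $C|s|<c_1$. Together with (20), this proves (4).

Next consider the cumulants. Both $G$ and $f$ are $O(N)$, and they agree outside an event of exponentially small probability. The function $\theta\mapsto\mathbb Ef(e^{i\theta}U)^j$ has period $2\pi/n_a$ in $\theta_a$, and each of its derivatives is $O(N^j)$. Its Fourier series shows that it is constant up to $O(N^{-k})$ for every $k$. The moments of $G$ thus agree with those of $f$ on $\mathcal G$ to all orders in $1/N$. It follows that $N^{j-2}\kappa_j(G)\to j!\,c_j$, which also gives the Gaussian limit.

If $\sigma^2>0$, then $\Lambda'$ has an analytic local inverse, so $\mathcal R$ is analytic near $\bar g$. The Gärtner–Ellis tilting argument, which here uses only small $s$, gives (5).

**(v) The case $\sigma^2=0$.** Now use the gradient and Laplacian of $\prod_aU(n_a)$. Duhamel's formula gives $|X_\eta X_\xi f|\le C\|\eta\|_{\rm HS}\|\xi\|_{\rm HS}$. Summing over an orthonormal basis of directions $\xi$,

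$$
\langle(\Delta f)^2\rangle=\sum_\xi\langle\Gamma(X_\xi f,X_\xi f)\rangle\le CN^2 .
$$

Hence

$$
\langle\Gamma(f,f)\rangle=-\langle(f-\langle f\rangle)\Delta f\rangle\le CN\sqrt{\operatorname{var}f}=o(N).
$$

On $\{\nu_1=0\}$, $\nabla f=\nabla G$ is a fixed polynomial in the entries and in the blocks of $L^{-1}$ and $(L^T)^{-1}$. Both inverses are bounded at $u$. Since the limiting trace is faithful, this expression vanishes at $u$. By (T), $\nabla G=0$ on a dense open set for every large $N$. As $G$ is a ratio of real analytic functions on a connected group, it is constant. This completes the proof of Theorem 2. ∎

*Summary* – Two features of the conductance distribution found in [4] do not require a Coulomb gas. Gaussian and power-law bounds hold for the devices (1), as stated in Theorem 1, because weighting by an inverse squared determinant changes a cavity only by a matrix of bounded rank. An analytic central phase exists for every fixed geometry with a fluctuating conductance, because current conservation allows the singular denominator to be removed. Both results cover junctions with broken TR, tunnel barriers and phase-biased superconductors. Outside the central window we have only bounds. We have not proved that the limit (5) exists there for a general network, nor located its phase transitions.
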